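# An Integral Test for Strong Consistency of Least Squares in Two-Phase and Exponential Regression

Claude

*Autonomous unpublished manuscript*

Van de Geer's theorem on strong $L^2$-consistency of least squares requires a rescaled class of regression functions to be uniformly square integrable. We study two of her examples in which this can fail: the maximum of two straight lines and a single exponential, both with one real regressor. Let the design density be bounded away from zero and infinity on $[0,1]$, and let the errors have variance $\sigma^2$ and a finite third moment. Then least squares is weakly consistent. It is strongly consistent, for every regression function in the model and every choice of minimizer or near-minimizer, if and only if
$$\mathbb E\big[e^{\epsilon^2/2\sigma^2}\log(\epsilon/\sigma);\ \epsilon>\sigma\big]<\infty .$$
Normal errors fail this test. For normal errors and any design under which the model is square integrable, we show that van de Geer's condition is necessary and sufficient for strong consistency of near-minimizers.

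*Mathematics Subject Classification:* 62J02, 62F12, 60F15, 60G70.
*Keywords and Phrases:* strong consistency, entropy, broken line, compartment model, integral test.

## 1. Introduction and summary of results

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent observations from
$$y=g_0(x)+\epsilon .$$
Here $x$ is real with distribution function $H$, and $\epsilon$ is independent of $x$, with mean zero and variance $\sigma^2\in(0,\infty)$. The function $g_0$ lies in a known class $\mathcal G\subset L^2(H)$, and $\|\cdot\|$ is the $L^2(H)$-norm. VAN DE GEER (1986, 1987) proved that least squares is strongly $L^2$-consistent under two assumptions on
$$\mathcal F=\{g/(1+\|g\|):g\in\mathcal G\}:$$
an entropy condition, and uniform square integrability.

Her examples include the minimum of two linear functions and the compartment model. With one real regressor and one compartment, and after a change of sign, these become
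$$\mathcal G_1=\{\max(a+bx,\ a'+b'x):a,b,a',b'\in\mathbb R\},\qquad \mathcal G_2=\{\alpha e^{-\lambda x}:\alpha,\lambda\ge0\}. \tag{1.1}$$
Both satisfy the entropy condition. But already for uniform $H$, they contain functions of norm one that concentrate near an end of the support, so $\mathcal F$ is not uniformly square integrable. We ask whether the estimator is then still strongly consistent.

In linear regression with a fixed design and independent, identically distributed errors of finite variance, weak and strong consistency of least squares are equivalent (DRYGAS (1976), LAI, ROBBINS AND WEI (1978)). In nonlinear regression, JENNRICH (1969) assumes a compact parameter space. VAN DE GEER AND WEGKAMP (1996) study the necessity of entropy conditions, which are not at issue here. The small-ball condition of MENDELSON (2015) relaxes uniform integrability, but the concentrating functions violate it too. For broken lines with a true break, see FEDER (1975a), VAN DE GEER (1988) and LAUNAY, PHILIPPE AND LAMARCHE (2012). FEDER (1975b) showed that the usual distribution theory breaks down when there is no break. It is also known that for particular data the minimizer may be non-unique or fail to exist (HUDSON (1966), DEMIDENKO (1996)). We know of no earlier result that decides whether such data recur infinitely often.

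Let $V$ be the space of affine functions if $\mathcal G=\mathcal G_1$, and let $V=\{0\}$ if $\mathcal G=\mathcal G_2$. Call $g_0$ *degenerate* if it agrees $H$-almost everywhere with a member of $V$. Put $S_n(g)=\sum_{i\le n}(y_i-g(x_i))^2$ and, for $\eta\ge0$,
$$\hat{\mathcal G}_n(\eta)=\{g\in\mathcal G:S_n(g)\le\inf_{\mathcal G}S_n+\eta\},\qquad \Delta_n(\eta)=\sup_{g\in\hat{\mathcal G}_n(\eta)}\|g-g_0\|,$$
with $\sup\emptyset=0$. Thus $\hat{\mathcal G}_n(0)$ is the set of least squares estimators. Note that $S_n$ is not divided by $n$. Let $\mu(z)=e^{z^2/2}\log z$ for $z\ge1$, and $\mu(z)=0$ otherwise. The integral test is
$$\mathbb E\,\mu(\epsilon/\sigma)<\infty. \tag{1.2}$$

Informally, (1.2) decides a competition. If $g_0$ is degenerate, the best way to use the spare parameters on many observations lowers $S_n$ by about $2\sigma^2\log\log n$, as in DARLING AND ERDŐS (1956). Using them to fit the outermost observation alone lowers $S_n$ by its squared error. The outermost observation is replaced about once each time $n$ doubles, which suggests the function $e^{z^2/2}$. The factor $\log z$ appears because the first gain fluctuates between two replacements.

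Section 2 contains the proofs, apart from four lemmas that are proved in the Appendix. Section 3 gives examples and a remedy. In both theorems $\mathcal G$ is $\mathcal G_1$ or $\mathcal G_2$.

**THEOREM 1.1** *Suppose that $H$ has a density on $[0,1]$ bounded away from zero and infinity, and that $\mathbb E|\epsilon|^3<\infty$.*

*(i) For all $g_0\in\mathcal G$ and $\eta\ge0$, $\Delta_n(\eta)\to0$ in probability.*

*(ii) If $g_0$ is not degenerate, or if (1.2) holds, then almost surely a least squares estimator exists for all large $n$, and $\Delta_n(\eta)\to0$ for all $\eta\ge0$.*

*(iii) If $g_0$ is degenerate and (1.2) fails, then almost surely there are infinitely many $n$ at which $\Delta_n(\eta)=\infty$ for all $\eta>0$, and at which $\hat{\mathcal G}_n(0)$ is unbounded in $L^2(H)$ (for $\mathcal G_1$) or empty (for $\mathcal G_2$). For $\mathcal G_2$ and every $\delta>0$, moreover,*
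$$\limsup_{n\to\infty}\ \inf\{\|g\|:g\in\hat{\mathcal G}_n(n^{-\delta})\}=\infty\quad\text{almost surely.}$$

Under normal errors, van de Geer's theorem has a converse that needs no regularity of the design.

**THEOREM 1.2** *Suppose that $\epsilon$ is normal and that $H$ is any distribution with $\mathcal G\subset L^2(H)$. For each $\eta>0$ the following are equivalent.*

*(a) $\Delta_n(\eta)\to0$ almost surely, for every $g_0\in\mathcal G$.*

*(b) $\mathcal F$ is uniformly square integrable.*

*(c) The support of $H$ has a smallest point, which is an atom, and in the case of $\mathcal G_1$ also a largest point, which is an atom.*

*If they fail and $g_0$ is degenerate, then almost surely $\Delta_n(\eta)=\infty$ infinitely often.*

## 2. Technical tools and proofs

Since $\mathcal G$ is a cone and $\mathcal G+V=\mathcal G$, we take $\sigma=1$, and $g_0=0$ in the degenerate case. Throughout, $N=2^j$ and $j$ is large. Positive constants $c,C$ do not depend on $n$ or $j$.

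Every $g\in\mathcal G$ has the form $v+\alpha h$, with $v\in V$, $\alpha\ge0$ and $h$ a *spike*. For $\mathcal G_2$ the spikes are the functions $e^{-\lambda x}$, and all are called left spikes. For $\mathcal G_1$ we only need designs with infinite support, and we fix $t^*$ with at least two support points on each side. The left spikes are then $(t-x)_+$, $t\le t^*$, and the right spikes are $(x-t)_+$, $t\ge t^*$. Spikes may be multiplied by positive constants.

Write $\langle f,f'\rangle=\sum_{i\le n}f(x_i)f'(x_i)$ and $|f|_n^2=\langle f,f\rangle$, and use the same notation for the error vector. Let $\Pi f\in V$ be the least squares fit to $f$, and put $\tilde f=f-\Pi f$. Define
$$Z_n(h)=\langle\epsilon,\tilde h\rangle/|\tilde h|_n\qquad(0/0=0).$$
As in HOTELLING (1939), for $g_0=0$,
$$\min_{v\in V,\ \alpha\ge0}S_n(v+\alpha h)=|\tilde\epsilon|_n^2-Z_n(h)_+^2. \tag{2.1}$$
Almost surely for large $n$, all $v\in V$ and all spikes satisfy
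$$v(x)^2\le C(1+x^2)|v|_n^2/n,\qquad |\tilde h|_n\ge c|h|_n. \tag{2.2}$$
This is trivial for $\mathcal G_2$, and follows from the strong law for $\mathcal G_1$. For the second inequality, note that each side of $t^*$ carries a fixed fraction of $|\Pi h|_n^2$, that $h$ vanishes on one side, and that $|\Pi h|_n^2=\langle h,\Pi h\rangle$.

Let $H_n$ be the empirical distribution function, $x_{(1)}\le\dots\le x_{(n)}$ the ordered design points, and $\epsilon_{(i)}$ the error at $x_{(i)}$. We use the linear bounds in SHORACK AND WELLNER (1986, Section 10.4). For any $H$, the event
$$H(z)/b\le H_n(z)\le bH(z)\quad\text{for all }z\ge x_{(1)} \tag{2.3}$$
has probability tending to one as $b\to\infty$, uniformly in $n$.

Now add to the sample an observation $(x_0,\epsilon_0)$ with $x_0<x_{(1)}$ and $H(x_0-)>0$. A superscript $+$ refers to the enlarged sample, while $\Pi$ and $|\cdot|_n$ refer to the original one. Let $\kappa$ be the least constant with $v(x_0)^2\le\kappa|v|_n^2$ on $V$, and put
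$$w=\frac{\epsilon_0-(\Pi\epsilon)(x_0)}{\sqrt{1+\kappa}},\qquad \beta=\frac{\tilde h(x_0)}{\sqrt{1+\kappa}},\qquad D(\alpha,h)=\alpha^2|\tilde h|_n^2-2\alpha\langle\epsilon,\tilde h\rangle+(w-\alpha\beta)^2 .$$

**LEMMA 2.1** *Let $g_0=0$. Then $S^+(v+\alpha h)\ge|\tilde\epsilon|_n^2+D(\alpha,h)$ for all $v\in V$ and real $\alpha$. If $w>0$, then $\inf_{\mathcal G}S^+\le|\tilde\epsilon|_n^2$. If in addition $D(\alpha,h)\ge-\eta$ for all spikes and all $\alpha\ge0$, then $\Delta^+(\eta')=\infty$ for every $\eta'>\eta$, and for $\mathcal G_1$ also for $\eta'=\eta$.*

PROOF: Write $v+\alpha h=\Pi\epsilon+v'+\alpha\tilde h$ and $z=\sqrt{1+\kappa}\,(w-\alpha\beta)$. Then
$$S^+(v+\alpha h)=|\tilde\epsilon|_n^2+\alpha^2|\tilde h|_n^2-2\alpha\langle\epsilon,\tilde h\rangle+|v'|_n^2+(z-v'(x_0))^2 .$$
By the Cauchy–Schwarz inequality the last two terms add up to at least $z^2/(1+\kappa)$.

Next take $g=\Pi\epsilon+\sqrt{1+\kappa}\,w\,h/h(x_0)$ with $h$ a left spike, and let $t\downarrow x_0$ or $\lambda\to\infty$. Then $S^+(g)\to|\tilde\epsilon|_n^2$, with eventual equality for $\mathcal G_1$. Also $g(x)\to\infty$ for all $x<x_0$, so $\|g\|\to\infty$. □

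Spikes that vanish on the enlarged sample have $D=w^2$ and can be ignored. If $|h|_n>0$, put $\rho=\beta/|\tilde h|_n$. By (2.2),
$$|\rho|\le C\big(h(x_0)/|h|_n+\sqrt\kappa\big). \tag{2.4}$$
The minimum of $D$ over real $\alpha$ is $w^2-(Z_n(h)+w\rho)^2/(1+\rho^2)$. Hence, for $w\ge1$,
$$|Z_n(h)|+\frac{w|\rho|}{\sqrt{1+\rho^2}}\le w-\frac1w\quad\Longrightarrow\quad D(\alpha,h)\ge1\ \text{ for all real }\alpha. \tag{2.5}$$

**LEMMA 2.2** *Let $\mathcal P$ be a measurable property of finite samples that does not depend on their order. For $j$ in some set of integers, let $B_j\subset\mathbb R^2$ and $\pi_j=\mathbb P((x,\epsilon)\in B_j)$, with $\sum2^j\pi_j=\infty$. Suppose that for each $z\in B_j$ the following has probability at least $c$: none of the first $2N$ observations is in $B_j$, and for some $n\in[N,2N)$ the first $n$ observations together with $z$ have $\mathcal P$. Then almost surely the first $n$ observations have $\mathcal P$ for infinitely many $n$.*

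PROOF: Let $E_j$ be the event that an observation with index in $(N/2,N]$ is in $B_j$, and that $\mathcal P$ holds at some $n\in(N,2N]$. Summing over the index and applying the hypothesis to the other observations gives $\mathbb P(E_j)\ge c2^{j-1}\pi_j$. The index ranges are disjoint, so $\mathbb P(E_j\cap E_k)\le2^{j-1}\pi_j2^{k-1}\pi_k$ for $j\ne k$. By the lemma of KOCHEN AND STONE (1964), infinitely many $E_j$ occur with probability at least $c^2$. Now apply the Hewitt–Savage zero-one law. □

Until the end of the proof of Theorem 1.1, its assumptions are in force. We take $t^*=1/2$ and write the left spike of *width* $t$ as $h_t(x)=\psi(x/t)$. For $\mathcal G_1$, $\psi(z)=(1-z)_+$ and $t\le1/2$. For $\mathcal G_2$, $\psi(z)=e^{-z}$ and $t\le\infty$. The right spikes are $h_t(1-x)$. Thus $\|h_t\|^2\asymp\int h_t\,dH\asymp\min(t,1)$. Call a spike *medium* if $j^{200}/N\le t\le j^{-4}$, and put
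$$X_n(h)=\langle\epsilon,h\rangle/(\sqrt n\,\|h\|).$$

Let $N\le n\le2N$. By (2.2),
$$|\Pi h|_n\le CN^{-1/2}\sum_{i\le n}h(x_i),\qquad |\Pi\epsilon|_n\le CN^{-1/2}\Big(\Big|\sum_{i\le n}\epsilon_i\Big|+\Big|\sum_{i\le n}\epsilon_ix_i\Big|\Big). \tag{2.6}$$
So by Doob's inequality $\max_n|\Pi\epsilon|_n$ is $O_P(1)$, and almost surely at most $j$ for large $j$.

Bernstein's inequality on a grid of $N$ quantiles shows that almost surely, for large $j$, $|H_n(z)-H(z)|\le H(z)/j+j^3/N$ for all $z$ and all these $n$. The same holds at the right end. Spikes are monotone, so for $t\ge j^4/N$ integration gives
$$|h|_n^2=n\|h\|^2(1+O(1/j)),\qquad |\Pi h|_n\le C\sqrt t\,|h|_n. \tag{2.7}$$
Consequently, uniformly over medium spikes,
$$Z_n(h)=X_n(h)(1+O(1/j))+O(1/j). \tag{2.8}$$

**LEMMA 2.3** *Let $Y_j=\min_{N\le n\le2N}\max\{X_n(h_t):N^{-2/3}\le t\le N^{-1/3}\}$. For $\sqrt{\log j}\le u\le\sqrt{3\log j}$,*
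$$\mathbb P(Y_j\le u)\le Cu^8\exp(-cje^{-u^2/2})+Cj^{-4}.$$

**LEMMA 2.4** *(i) There is a constant $K$ such that, with $u=u_j$ defined by $\mu(u)=Kj$, the following has probability tending to one: for some $n\in[N,2N)$, all medium spikes satisfy $|X_n(h)|\le u+2/u$.*

*(ii) The supremum of $|Z_n(h)|$ over $N\le n\le2N$ and all other spikes is $O_P((\log j)^{1/3})$.*

PROOF OF THEOREM 1.1: *Step 1: non-degenerate $g_0$, and existence.* Work on the event that the empirical law of the $(x_i,\epsilon_i)$ converges weakly to the true law and $n^{-1}\sum\epsilon_i^2\to1$. Let $g_n\in\mathcal G$ satisfy $S_n(g_n)\le S_n(g_0)+\eta$. The $g_n$ are convex and $|g_n|_n^2/n$ is bounded. So every subsequence has a further subsequence that converges locally uniformly on $(0,1)$, say to $g_*$. Along it, for $0<a<b<1$,
$$1\ge\liminf S_n(g_n)/n\ge\int_a^b\big(1+(g_*-g_0)^2\big)\,dH .$$
Hence $g_*=g_0$. If $g_0$ is not degenerate, this forces the two lines, or the pair $(\alpha,\lambda)$, to converge. So $\|g_n-g_0\|\to0$.

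Both classes are closed under locally uniform convergence on $(0,1)$. The same compactness therefore shows that a minimizer exists whenever $\Delta_n(1)<\infty$. From now on $g_0=0$.

*Step 2: regularity of the sample.* Put $I=[x_{(1)},(1+j^{-2/3})x_{(1)}]$. Almost surely, for large $j$ and all $n\in[N,2N]$, the following statements and their mirror images hold.

(a) $Nx_{(1)}\le j$, and $\sum_{i\le2N}(1+|\epsilon_i|)\min\{1,j^2/(Nx_i)^2\}\le j^3$.

(b) $I$ contains at most two design points.

(c) $\sup_h|Z_n(h)|\le n^{0.41}$.

Under (1.2) we may add:

(d) $\epsilon_{(1)}\le\sqrt{3\log j}$, and if $I$ contains two points then $(\epsilon_{(1)})_+^2+(\epsilon_{(2)})_+^2\le\log j$.

For (a), $\mathbb P(N\min_{i\le N}x_i>j)\le e^{-cj}$, and the sum has mean $O(j)$. For $k=1,2,3$, count the $k$-tuples among the first $2N$ design points that lie within a factor $1+\theta$ of their minimum, with none of $x_1,\dots,x_N$ below that minimum. Their expected number is at most
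$$CN^k\int_0^1(\theta z)^{k-1}e^{-cNz}\,dz\le C\theta^{k-1}. \tag{2.9}$$
So (b) fails with probability $O(j^{-4/3})$. Under (1.2), $\mathbb Ee^{\epsilon_+^2/2}<\infty$, so (d) fails with probability $O(j^{-3/2}+j^{-2/3}j^{-1/2})$.

For (c), let $T=\max_{k\le n}k^{-1/2}|\sum_{i\le k}\epsilon_{(i)}|$. Summation by parts gives, for left spikes,
$$|\langle\epsilon,h\rangle|\le T\sum_k k^{-1/2}h(x_{(k)})\le T(1+\log n)^{1/2}|h|_n .$$
Doob's inequality with third moments on dyadic blocks gives $\mathbb P(T>n^{0.4})\le Cn^{-1.2}\log n$. Now use (2.2) and $|\Pi\epsilon|_n\le j$.

*Step 3: tame and wild spikes.* Call a left spike *tame* if $h(x_{(1)})\ge\exp(-j^{3/4})$, and *wild* otherwise. Right spikes are treated by reflection.

Let $g=v+\alpha h$ satisfy $S_n(g)\le S_n(0)+\eta$. Then $|g|_n^2\le2|g|_n(|\Pi\epsilon|_n+|Z_n(h)|)+\eta$, so $|g|_n\le CN^{0.41}$. By (2.2), $\alpha|h|_n$ and $|v|_n$ obey the same bound. A tame spike has
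$$\|h\|^2\le Cj^4\exp(2j^{3/4})|h|_n^2/N,$$
by (2.7) if $t\ge j^4/N$ and directly otherwise. Thus
$$\|g\|\le N^{-0.08}\quad\text{if }h\text{ is tame}. \tag{2.10}$$

Let $h$ be wild. If $x_i\notin I$ and $z=x_i/x_{(1)}$, then
$$h(x_i)\le h(x_{(1)})\exp(-j^{3/4}(z-1))\le h(x_{(1)})\exp(-j^{1/12}/2)\,z^{-2},$$
the left side being zero for $\mathcal G_1$. By (a), $\sum_{x_i\notin I}(1+|\epsilon_i|)h(x_i)\le h(x_{(1)})/j$. By (b) and (2.6), $|\Pi h|_n\le CN^{-1/2}|h|_n$. With (c) and (d) we obtain
$$Z_n(h)\le\max(\epsilon_{(1)},\sqrt{\log j})+2/j .$$
If $v+\alpha h\in\hat{\mathcal G}_n(\eta)$, then $\sup_{h'}Z_n(h')_+^2\le Z_n(h)_+^2+\eta$ by (2.1). In view of (2.8), a wild spike can therefore occur in $\hat{\mathcal G}_n(\eta)$ only if
$$Y_j\le\max(\epsilon_{(1)},\epsilon_{(n)},\sqrt{\log j})+a_j,\qquad a_j=(\eta+1)/\sqrt{\log j}. \tag{2.11}$$
At a single $n$, (d) has probability tending to one even without (1.2), and (2.11) has probability tending to zero by Lemma 2.3. This proves (i).

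*Step 4: sufficiency of (1.2).* Let $R$ be the set of indices of design points that are smallest or largest at some $n\in[N,2N]$. At each end the record indicators are independent with means $1/i$, so $\mathbb E(\#R)^2\le C$.

Replace the errors with index in $R$ by independent copies, and let $Y_j'$ be the new value of $Y_j$. It has the law of $Y_j$, and $\mathbb E|Y_j'-Y_j|\le CN^{-1/6}$. Given the design and $Y_j'$, the original errors with index in $R$ still have the law of $\epsilon$. Put
$$p_j(z)=\mathbb P\big(Y_j\le\max(z,\sqrt{\log j})+2a_j\big).$$
By a union bound over $R$ and the Cauchy–Schwarz inequality, (2.11) holds for some $n\in[N,2N]$ with probability at most
$$CjN^{-1/6}+C\,\mathbb E\big[p_j(\epsilon)^{1/2}\big].$$
For $z\ge e$ and $j\ge\mu(z)$, Lemma 2.3 gives
$$p_j(z)^{1/2}\le Cz^4\exp(-cje^{-z^2/2})+Cj^{-2}.$$
Bounding the terms with $j\le K'\mu(z)$ by one, for a large constant $K'$, we get
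$$\sum_jp_j(z)^{1/2}\le K'\mu(z)+Cz^{4-cK'}e^{z^2/2}+C\le C(1+\mu(z)).$$
By monotonicity this extends to $z<e$. Under (1.2), the Borel–Cantelli lemma now shows that eventually only tame spikes occur. So (ii) follows from (2.10).

*Step 5: necessity of (1.2).* Suppose (1.2) fails. Take $u$ from Lemma 2.4, fix $\gamma<\min(1/2,\delta/12)$, and let
$$B_j=\big[(1-\gamma)/N,\ 1/N\big)\times\big[u+10/u,\ \infty\big).$$
Since $\mu(u+10/u)\le Cj$, we have $\sum2^j\pi_j=\infty$.

Choose $c_0>0$ with $\mathbb P(\epsilon\le-c_0)>0$. The following event has probability bounded away from zero. Exactly one of the first $2N$ observations, say $(x_*,\epsilon_*)$, has its design point in $[0,3/N]$; its index is at most $N$; and $1\le Nx_*\le1+\gamma$, $\epsilon_*\le-c_0$.

The probability stays bounded away from zero if we also require, with large constants, (2.2), (2.6)–(2.8), both conclusions of Lemma 2.4, and
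$$\max_n|\Pi\epsilon|_n\le C,\qquad \sum_{i\le2N}|\epsilon_i|e^{-Nx_i}\le C. \tag{2.12}$$
Take the $n$ of Lemma 2.4(i), and add any $(x_0,\epsilon_0)\in B_j$. Then $\kappa\le C/N$ and $w\ge u+9/u$. Let $t_0=2$ for $\mathcal G_1$, and let $t_0$ be a small constant for $\mathcal G_2$. There are three kinds of spikes.

1. For medium spikes, $|Z_n(h)|\le u+3/u$, and $|\rho|\le C/j$ by (2.4) and (2.7). So $D\ge1$ by (2.5).

2. For the other right spikes, and the other left spikes with $t\ge t_0/N$, we have $|Z_n(h)|=o(u)$. Either $h(x_0)=0$ or $|h|_n\ge h(x_*)\ge c$, so $|\rho|\le C$. Again $D\ge1$ by (2.5).

3. For left spikes with $t<t_0/N$, we have $\langle\epsilon,\tilde h\rangle\le-c_0h(x_*)/2$. For $\mathcal G_1$ this holds because $h$ vanishes at the other original points and $(\Pi\epsilon)(x_*)\to0$. For $\mathcal G_2$, the other points satisfy $x_i\ge3/N\ge2x_*$. So their contribution is at most $h(x_*)\sum|\epsilon_i|e^{-Nx_i/(2t_0)}\le c_0h(x_*)/2$, by (2.12) and the choice of $t_0$. Hence for $\alpha\ge0$,
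$$D(\alpha,h)\ge c_0\alpha h(x_*)+(w-\alpha\beta)^2\ge0. \tag{2.13}$$

Lemma 2.1 now applies with $\eta=0$, and $\inf S^+=|\tilde\epsilon|_n^2$.

For $\mathcal G_2$, the bound in (2.13) equals $c_0g(x_*)+(\epsilon_0-g(x_0))^2$, where $g=\alpha e^{-\lambda x}$. This is positive, so the infimum is not attained. If $g$ comes within $(n+1)^{-\delta}$ of it, then $g$ is of the third kind, $g(x_0)\ge1$, and $g(x_*)\le CN^{-\delta}$. Thus $e^{\lambda(x_*-x_0)}\ge cN^\delta$. Since $x_0\ge(x_*-x_0)/(4\gamma)$,
$$\|g\|^2\ge H(x_0/2)e^{\lambda x_0}\ge cN^{\delta/(4\gamma)-1}\ge n+1 .$$
Lemma 2.2, applied to the conjunction of these properties, proves (iii). □

For an arbitrary design we need an entropy bound that counts only the scales present in the sample, and a small-ball estimate.

**LEMMA 2.5** *Let $L$ be the number of integers $l\ge0$ for which $nH_n$ takes a value in $[2^l,2^{l+1})$. The vectors $h/|h|_n$, with $h$ a left spike and $|h|_n>0$, can be covered by $1+4L\delta^{-2}$ balls of $|\cdot|_n$-radius $\delta$.*

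**LEMMA 2.6** *Let $W$ be a continuous centred Gaussian process on $[0,T]$, with $W(0)=0$ and $\mathbb E(W(\tau)-W(\tau'))^2\le|\tau-\tau'|$. For $a>0$, the probability that $|W(\tau)|\le a(1+\tau^{2/3})$ for all $\tau$ has a positive lower bound depending only on $a$.*

PROOF OF THEOREM 1.2: Assume (c). At an atom, $|g|\le C\|g\|$. For $\mathcal G_2$, monotonicity extends this bound to the whole support. For $\mathcal G_1$, either $H$ is carried by the two endpoints, or a compact interval strictly between them has positive mass. That interval contains a point where $|g|\le C\|g\|$, and convexity extends the bound. So $\mathcal F$ is uniformly bounded on the support, and (b) holds.

That (b) implies (a) is Corollary 3.1 of VAN DE GEER (1986): least squares is strongly consistent if $\mathcal F$ is a uniformly square integrable VC-graph class. Both classes are VC-graph cones. Her proof uses minimality only through her inequality (2.12), which holds uniformly on $\hat{\mathcal G}_n(\eta)$ for large $n$.

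Now let (c) fail and $g_0=0$. Call $j\ge0$ *left-active* if $H(t_j)\in(2^{-j-1},2^{-j}]$ for some $t_j$. For $\mathcal G_1$, define *right-active* by reflection. The number $A=A_j$ of active integers up to $j$ tends to infinity. With $\bar\Phi$ the standard normal tail, define $u=u_j$ by
$$\bar\Phi(u)=1/(A\log A\,\log\log A).$$
Then $Au^2\bar\Phi(u)\to0$, while the sum of $\bar\Phi(u_j)$ over active $j$ diverges. After a reflection if necessary, the sum over left-active $j$ diverges, and we keep only those. In particular $H(x)>0$ implies $H(x-)>0$.

Let $q_j=\inf\{x:H(x)\ge2^{-j-2}\}$. For $\mathcal G_1$ we have $\mathbb Ex^2<\infty$, so $\sum2^{-j}(1+q_j^2)<\infty$. In that case discard the $j$ with $2^{-j}(1+q_j^2)>u^{-6}$. This preserves divergence, because $\bar\Phi(u)\le Cu^{-6}$. Put
$$B_j=[q_j,t_j]\times[u,2u].$$
Then $2^j\pi_j\ge\bar\Phi(u)/8$.

Take $n=N$ and any $(x_0,\epsilon_0)\in B_j$. With probability at least $1/16$, none of the first $2N$ design points is in $(-\infty,t_j]$. On (2.3), each $l$ counted in Lemma 2.5 has $j-l$ within a bounded distance of an active integer, so $L\le CA$. For $\mathcal G_1$ the same applies at the right end. On (2.2), $\kappa\le Cu^{-6}$. These events hold together with probability at least $1/32$, and we condition on such a design.

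By Lemma 2.5 and (2.2), the Gaussian process $Z_n$ has covering numbers at most $CA\delta^{-2}$ for $\delta\le1$. For a centred process of unit variance with such covering numbers, Theorem 2.4 of TALAGRAND (1994) gives $\mathbb P(\sup Z_n\ge z)\le CAz^2\bar\Phi(z)$ for $z\ge3$. So for any fixed $C_1$, with conditional probability tending to one,
$$\sup_h|Z_n(h)|\le u-C_1/u,\qquad |\Pi\epsilon|_n\le u .$$
Then $u-1/u\le w\le3u$. If $|h|_n\ge u^2h(x_0)$, (2.4) gives $|\rho|\le Cu^{-2}$, and (2.5) gives $D\ge1$ provided $C_1$ is large.

The remaining spikes are left spikes. Normalize them by $h(x_0)=1$, so that $s=|h|_n^2\le u^4$. Then $|(\Pi h)(x_0)|\le C/u$, and so $\frac12\le\beta\le2$. Minimizing over $\alpha\ge0$ shows that $D\ge-\eta/2$ whenever
$$\langle\epsilon,\tilde h\rangle\le\big[(w^2+\eta/2)(|\tilde h|_n^2+\beta^2)\big]^{1/2}-w\beta. \tag{2.14}$$
By (2.2) the right side is at least $c(1/u+u\min(s,\sqrt s))$. With $\tau=u^2s\le u^6$, this is at least $a(1+\tau^{2/3})/u$ for a constant $a>0$.

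On the sample, the normalized spikes increase continuously and coordinatewise from zero as $t$ or $1/\lambda$ increases. Hence they can be indexed by $\tau$, and $|h-h'|_n^2\le|s-s'|$. So $W(\tau)=u\langle\epsilon,\tilde h\rangle$ satisfies the assumptions of Lemma 2.6, and (2.14) holds for all these spikes with probability bounded away from zero. Lemmas 2.1 and 2.2 give $\Delta_n(\eta)=\infty$ infinitely often, almost surely. □

REMARK: Theorem 1.2 is proved for $\eta>0$ only. For exact minimizers we have established failure only for the designs of Theorem 1.1. More phases, more compartments and several regressors are not covered.

## 3. Some applications

The assumptions of Theorem 1.1 hold throughout this section.

### 3.1. Error distributions

Errors that are bounded above satisfy (1.2). Normal errors do not, and neither do Laplace or logistic errors. Thus truncating the normal law symmetrically, however far out, restores strong consistency.

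EXAMPLE: If $\epsilon/\sigma$ has a density of exact order $e^{-z^2/2}z^{-1}(\log z)^{-a}$ as $z\to\infty$, then (1.2) holds if and only if $a>2$.

EXAMPLE: Add to normal errors an independent, bounded, centred variable of any positive variance. This raises $\sigma^2$ without changing the quadratic rate of the tail, so (1.2) holds. Adding noise to the responses can therefore make least squares strongly consistent.

### 3.2. Broken line regression

The usual continuous broken line model is $\mathcal G_1\cup(-\mathcal G_1)$.

**COROLLARY 3.1** *Let $\mathcal G=\mathcal G_1\cup(-\mathcal G_1)$ and let $g_0$ be affine. If $\mathbb E\mu(|\epsilon|/\sigma)<\infty$, then $\Delta_n(0)\to0$ almost surely. Otherwise $\Delta_n(0)=\infty$ infinitely often, almost surely.*

PROOF: A minimizer over the union minimizes over one of its halves, so Theorem 1.1(ii) gives the first claim. For the second, we may assume by symmetry that (1.2) fails. In Step 5 above, the first two kinds of spikes have $D\ge1$ for all real $\alpha$. For the third kind, $|(\Pi h)(x_0)|\le Ch(x_*)/N\le h(x_0)$, so $\beta\ge0$. For $\alpha<0$ this gives $D\ge w^2-Z_n(h)^2\ge0$, by Lemma 2.4(ii). Conclude as before. □

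### 3.3. A restricted estimator

**COROLLARY 3.2** *Restrict the break in $\mathcal G_1$ to $[x_{(2)},x_{(n-1)}]$, or restrict $\lambda$ in $\mathcal G_2$ to $[0,1/x_{(1)}]$. The resulting least squares estimators are strongly $L^2$-consistent for every $g_0\in\mathcal G$, whether or not (1.2) holds.*

PROOF: The restricted class eventually contains a version of $g_0$, so its minimizers satisfy $S_n(g)\le S_n(g_0)$. Nothing more was used in Step 1 or in (2.10). All admissible spikes are eventually tame. This is clear for $\mathcal G_2$, and for $\mathcal G_1$ it follows from (2.9) with $k=2$ and $\theta=j^{-2}$. □

For $\mathcal G_1$ the restriction does not change the minimum of $S_n$, so it only selects among the minimizers. For $\mathcal G_2$, Theorem 1.1(iii) shows that when (1.2) fails, no selection from $\hat{\mathcal G}_n(n^{-\delta})$ is strongly consistent at $g_0=0$.

## Appendix

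Lemmas 2.3 and 2.4 use the blocking and comparison method for Gaussian extremes (LEADBETTER, LINDGREN AND ROOTZÉN (1983)). We first collect three tools.

*Correlations.* Put $t=e^{-s}\le1$ and $\phi_s=h_t/\|h_t\|$. Since $\partial_sh_t(x)=z\psi'(z)$ at $z=x/t$,
$$\|\partial_s\phi_s\|\le C,\qquad \int(|\phi_s|^3+|\partial_s\phi_s|^3)\,dH\le Ct^{-1/2}. \tag{A.1}$$
For widths at most $1/2$, let $r=\int\phi_s\phi_{s'}\,dH$ and $d=|s-s'|$. Then
$$0\le r\le Ce^{-d/2},\qquad c\min(1,d^2)\le1-r\le Cd^2. \tag{A.2}$$
The upper bounds follow from $\int h_th_{t'}\,dH\le C\min(t,t')$ and from (A.1). For the lower bound,
$$1-r^2\ge c\inf_a\int_0^1(\psi(z)-a\psi(e^dz))^2dz .$$
The infimum is positive and continuous in $d>0$, with a positive limit at infinity. It is of exact order $d^2$ at zero, because $z\psi'(z)$ is not a multiple of $\psi(z)$. Left and right spikes have correlation zero.

*Coupling.* Yurinskii's inequality (POLLARD (2002), Chapter 10, Theorem 10) concerns a sum of independent centred vectors $\zeta_i\in\mathbb R^k$. Put $B=k\delta^{-3}\sum\mathbb E|\zeta_i|^3$. The sum can be coupled with a normal vector of the same mean and covariance, so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/k)$.

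Apply this with $3\delta=1/j$ to $k\le j^{25}$ variables $X_n(h)$, where $N\le n\le2N$ and $h$ is medium. By (A.1), $B\le Ck^{5/2}j^{-97}$. We obtain jointly normal standard variables $\xi_n(h)$ with
$$\mathbb P\big(\max|X_n(h)-\xi_n(h)|>1/j\big)\le j^{-4},\qquad \mathbb E\,\xi_n(h)\xi_{n'}(h')=r\sqrt{n/n'}\quad(n\le n'). \tag{A.3}$$

*Comparison.* Consider two standardized normal vectors with correlations $r_{ik}$ and $r'_{ik}$. By Theorem 2.1 of LI AND SHAO (2002), the probabilities that all coordinates are at most $u$ differ by at most
$$\frac1{2\pi}\sum_{i<k}|\arcsin r_{ik}-\arcsin r'_{ik}|\exp\Big(-\frac{u^2}{1+\max(|r_{ik}|,|r'_{ik}|)}\Big).$$
Split the coordinates into groups. Making the groups independent then changes this probability by at most
$$\sum|r|\,e^{-u^2/(1+|r|)}, \tag{A.4}$$
summed over pairs in different groups. Adjoining the negatives of the coordinates gives the same bound for the event that all lie in $[-u,u]$. Comparing a pair with a perfectly correlated pair gives
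$$\mathbb P(\xi\le u<\xi')\le(2\pi)^{-1}e^{-u^2/2}\arccos r. \tag{A.5}$$

PROOF OF LEMMA 2.3: Take a grid of mesh $1/u$ in $s\in[\frac13\log N,\frac23\log N]$. It has at most $j^2$ points. Take $j^{20}+1$ nearly equally spaced sample sizes from $N$ to $2N$.

By the inequalities of Doob and Rosenthal, and (A.1), the probability that $N^{-1/2}\sum_{i\le n}\epsilon_i\phi_s(x_i)$ moves by more than $1/j$ between two consecutive sizes, for some grid point, is at most
$$Cj^{22}j^3(j^{-30}+j^{-20}N^{-1/6})\le Cj^{-4}.$$
Apply (A.3), and then thin the sample sizes to $O(u^8)$ values with gaps at most $Nu^{-8}$. Moving to the nearest retained size changes $\xi_n(h)$ by a normal variable of variance $O(u^{-8})$. All these changes are at most $1/u$, except with probability $Cj^{22}e^{-cu^6}\le Cj^{-4}$. With $u'=u+2/u$ we obtain
$$\mathbb P(Y_j\le u)\le Cu^8\,\mathbb P\big(\max_{\rm grid}\xi_N\le u'\big)+Cj^{-4}.$$

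Let $\ell=e^{u^2/2}\ge\sqrt j$. The range of $s$ contains $m=\lfloor cj/\ell\rfloor$ intervals of length $\ell$, separated by gaps of length $\ell$. Let $\nu$ count the exceedances of $u'$ in one interval, and let $p=\bar\Phi(u')\asymp1/(\ell u)$. Then $\mathbb E\nu\asymp1$.

By (A.2), two points $i\le u$ grid steps apart both exceed $u'$ with probability at most
$$\bar\Phi\big(u'\sqrt{2/(1+r)}\big)\le pe^{-ci^2}.$$
For more distant points $r\le1-c$, and by (A.4) the probability is at most $p^2+re^{-u^2/(2-c)}$. The sum of $r$ over pairs in the interval is $O(\ell u^2)$. Therefore $\mathbb E\nu^2\le C$, and $\mathbb P(\nu>0)\ge c$.

Finally, (A.4) with the intervals as groups gives
$$\mathbb P\big(\max_{\rm grid}\xi_N\le u'\big)\le(1-c)^m+Cj^4e^{-\sqrt j/2}.\qquad\square$$

PROOF OF LEMMA 2.4: (i) Take $m=\lfloor u\rfloor$ sample sizes $n_a=N+\lfloor aN/m\rfloor$, $0\le a<m$. In the medium range of $s$, at each relevant end, take a coarse grid of mesh $u^{-4}$. Refine it to a grid of mesh at most $j^{-3}$ with $O(j^4)$ points.

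The squared oscillation of $X_n$ between neighbouring fine points is at most $j^{-3}\int(\partial_sX_n)^2ds$, which has mean $O(j^{-2})$. Apply (A.3) on the fine grid. By (A.2) and a union bound, moving to the nearest coarse point changes every $\xi_{n_a}$ by at most $1/u$, with probability tending to one. So it suffices to show that, with probability tending to one, one of the events
$$E_a=\{\max_{\rm coarse}|\xi_{n_a}|\le u\}$$
occurs. These have a common probability $q$.

For the coarse grid at one or two sample sizes, the correlations sum to $O(ju^8)$. Also $je^{-u^2/2}=K^{-1}\log u$. Hence, if correlations between groups are at most $1-c/u$, the error (A.4) is at most
$$\theta=Cu^9e^{-cu/4}.$$

Cut each range of $s$ into alternating intervals of lengths $u$ and $1$. By (A.2) and (A.5), $|\xi_{n_a}|$ exceeds $u$ on an interval of length at most $\ell$, $\ell\ge1$, with probability at most $C\ell e^{-u^2/2}$. Use a union bound for the short intervals and (A.4) for the long ones. This gives
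$$q\ge(1-Cue^{-u^2/2})^{Cj/u}-C(j/u)e^{-u^2/2}-\theta\ge u^{-1/2},$$
provided $K$ is large enough.

Correlations between different sample sizes are at most $1-c/u$, so $\mathbb P(E_a\cap E_{a'})\le q^2+\theta$ for $a\neq a'$. By Chebyshev's inequality, no $E_a$ occurs with probability at most $1/(mq)+\theta/q^2\to0$.

(ii) By symmetry consider left spikes. By (2.2) and (2.6), it suffices to bound $|\langle\epsilon,h\rangle|/|h|_n$. Choose $b\ge1$ so that, with probability close to one, (2.3) and $x_{(1)}\le b/N$ hold at sample size $N$. For $t\le2b/N$ the ratio is then at most
$$e\sum_{i\le2N}|\epsilon_i|e^{-Nx_i/(2b)}=O_P(1).$$
For $t\ge2b/N$, (2.3) gives $|h|_n^2\ge cN\|h\|^2$, since $h_t\ge\frac12$ on $[0,t/2]$. So the ratio is at most $C|X_n(h)|$.

On a unit interval of $s$,
$$\sup_s|X_n|^3\le C\int(|X_n|^3+|\partial_sX_n|^3)\,ds.$$
By the inequalities of Doob and Rosenthal and (A.1), the maximum of this over $N\le n\le2N$ has bounded expectation. The widths $t\ge1$ in $\mathcal G_2$ are handled in the same way, with parameter $\lambda\in[0,1]$. The remaining non-medium widths are covered by $O(\log j)$ unit intervals, and the claim follows. □

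PROOF OF LEMMA 2.5: Put $f_h(i)=h(x_{(i)})^2/|h|_n^2$, a non-increasing probability vector. Let
$$\Psi(h)=\sum_l\sum_{i\le2^l}f_h(i)\in[0,L],$$
where $l$ runs over the integers counted by $L$.

Let $h'$ have a larger $t$, or a smaller $\lambda$, than $h$. Then $f_{h'}/f_h$ is non-decreasing on the support of $f_h$. So, unless it vanishes, $d=f_h-f_{h'}$ is positive and non-increasing on some segment $1,\dots,k$, and non-positive afterwards. In particular all its partial sums are non-negative.

Since $d$ is constant on ties, $k$ is a value of $nH_n$. Choose $l$ with $2^l\le k<2^{l+1}$. Then
$$\Big|\frac h{|h|_n}-\frac{h'}{|h'|_n}\Big|_n^2\le\sum_i|d(i)|=2\sum_{i\le k}d(i)\le4\sum_{i\le2^l}d(i)\le4\big(\Psi(h)-\Psi(h')\big).$$
Now cut $[0,L]$ into intervals of length at most $\delta^2/4$. □

PROOF OF LEMMA 2.6: Extend $W$ as a constant beyond $T$, and put $a'=a/14$. For all integers $m,l\ge0$, require the increments of $W$ over the $2^l$ equal subintervals of $[0,2^m]$ to be at most $a'2^{2m/3-l/4}$ in absolute value. By binary expansion, $|W|\le7a'2^{2m/3}$ on $[0,2^m]$, which gives the required bound.

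For jointly normal centred variables, the probability of a symmetric rectangle is at least the product of the marginal probabilities (ŠIDÁK (1967)). So all the requirements hold with probability at least
$$\prod_{m,l\ge0}\big(1-2\bar\Phi(a'2^{m/6+l/4})\big)^{2^l}>0.\qquad\square$$
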